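# An Exact Loss Formula for Dynamic Boundary Guarding with Multiple Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well $k$ unit-speed vehicles can guard one edge of a rectangle, the deadline. Targets appear on the opposite edge according to a uniform Poisson process and cross the rectangle at speed $v$. We derive an analogue of Erlang's loss formula for the capture fraction: the logarithmic derivative of a $k\times k$ determinant of Bessel functions. For vehicles confined to the deadline, the formula is the exact non-causal optimum for every $k$, arrival rate and target speed. For vehicles that may use the whole rectangle, and $v>1$, the same formula with the arrival rate multiplied by $\sqrt{1-v^{-2}}$ is an upper bound. Causal policies approach these two values, uniformly in $k$, as the rectangle becomes long or the arrival rate becomes high; in the second case we prove this for $v\ge10$. The main step is to compute the exact growth rate of the largest union of $k$ chains among Poisson points in a strip. The formula yields a critical fleet size, with a transition described by the Tracy–Widom distribution.

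## I. Introduction

The designer of a perimeter defense needs to know what fraction of intruders a given fleet can stop. In a service system without travel, Erlang's loss formula answers such questions exactly. With travel, serving one demand changes which others can be reached, and optimal performance is usually known only through bounds or in light and heavy load. This paper gives an exact formula for the boundary guarding problem of Smith, Bopardikar and Bullo [1].

Dynamic vehicle routing was analyzed for stationary demands in [2] and for translating demands in [3]. In [1], one vehicle guards a deadline of width $W$ against demands that arrive at rate $\lambda$ from a distance $L$. For demand speeds $v\ge1$, that paper proposes following longest paths in a reachability graph. It compares this policy with a non-causal one, up to a factor $1-vW/L$, and gives an explicit lower bound when $L\ge vW$. It does not determine the optimal value, and it lists multiple vehicles and the case $L<vW$ as open. Later work gives bounds for radial targets [4], capture fractions when intruders appear one at a time [5], and algorithms for teams of defenders [6].

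The underlying combinatorial problem is a form of last passage percolation, that is, of finding long increasing paths through random points [7]. For one path in a strip, Dey, Joseph and Peled [8] found the order of the loss caused by the walls. Exact single-path solutions are known on a ring [9] and for lattice models in a strip [10], [11]. The case $k=1$ of our formula is a Poisson counterpart of the latter. For several paths at finite width, the closest results we know are replica computations for polymers with periodic boundary conditions [12], [13]. For dense families of paths, Sjöstrand [14] conjectured a triangular limit shape, which corresponds to the parabola in item 3 below.

*Contributions.* Let $I_j$ be the modified Bessel function of order $j$, and set
$$
Z_k(\rho)=\det\big[I_{i-j}(2\rho)-I_{i+j}(2\rho)\big]_{i,j=1}^k,\qquad
R_k(\rho)=\frac{Z_k'(\rho)}{Z_k(\rho)},\qquad F_k(\rho)=\frac{R_k(\rho)}{\rho}. \tag{1}
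$$
We prove the following.

1. For vehicles that stay on the deadline, the optimal non-causal capture fraction is $F_k(\sqrt{2\lambda W})$, for all parameter values. A causal policy achieves it up to a relative error that vanishes, uniformly in $k$, as $(L/v)\sqrt{\lambda/W}\to\infty$. This includes high arrival rates with $L<vW$.

2. For unrestricted vehicles and $v>1$, no policy captures more than $F_k\big(\sqrt{2\lambda W}\,(1-v^{-2})^{1/4}\big)$. If $v\ge10$, a causal policy achieves this value in the same limit, again uniformly in $k$. For any $v>1$, it does so as $L\to\infty$ provided the load is light or the fleet is large. In particular, staying on the deadline is not optimal in general, contrary to a lemma in [1].

3. For large $\rho$ and $k=\kappa\rho$ with $\kappa\le1$, we have $F_k(\rho)\sim2\kappa-\kappa^2$. When $k-\rho$ is of order $k^{1/3}$, the escape fraction $1-F_k(\rho)$ is of order $k^{-4/3}$, with an explicit Tracy–Widom profile.

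The main idea is to replace the optimization by a loss system. When an arrival does not fit, the system rewrites its stored demands in a way that no future optimization can detect. Its stationary law turns out to be a truncated Poisson process, as in classical loss systems [15]. The stationarity proof is in the spirit of Burke's theorem and its version for Hammersley's process [16].

Section II states the problem and Section III collects combinatorial tools. Section IV derives the loss formula. Sections V and VI treat vehicles on and off the deadline, and Section VII gives examples.

## II. Problem Formulation

The environment is $\mathcal E=[0,W]\times[0,L]$, and its edge $[0,W]\times\{L\}$ is the *deadline*. Demands (targets) arrive at the times $t_i$ of a Poisson process of rate $\lambda$. Demand $i$ appears at $(X_i,0)$, where the $X_i$ are independent and uniform on $[0,W]$, and moves straight toward the deadline at speed $v>0$.

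There are $k$ vehicles in $\mathcal E$, each with speed at most one. A demand is *captured* if a vehicle meets it in $\mathcal E$, deadline included. Otherwise it *escapes*.

*Policies.* A *causal* policy may use the arrivals so far and independent randomization. A *non-causal* policy may also use future arrivals. A *deadline policy* keeps every vehicle on the deadline.

*Problem Statement.* Let $n_{\rm capt}(t)$ and $n_{\rm esc}(t)$ count the captures and escapes up to time $t$. We seek the supremum over policies $P$ of
$$
\mathbb F_{\rm cap}(P):=\limsup_{t\to\infty}\mathbb E\left[\frac{n_{\rm capt}(t)}{n_{\rm capt}(t)+n_{\rm esc}(t)}\right]
=\limsup_{t\to\infty}\frac{\mathbb E[n_{\rm capt}(t)]}{\lambda t},
$$
where $0/0=0$. The two expressions agree because $(n_{\rm capt}+n_{\rm esc})/(\lambda t)\to1$ in mean.

*Normalized Coordinates.* Fix $c\ge1$. We take $c=1$ in Section V and $c=(1-v^{-2})^{-1/2}$ in Section VI. Define the *load* $\rho$, the time scale $\sigma$ and the *look-ahead* $h$ by
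$$
\rho=\sqrt{\frac{2\lambda W}{c}},\qquad \sigma=\frac\lambda\rho,\qquad h=\frac{\sigma L}{v}=\frac Lv\sqrt{\frac{c\lambda}{2W}}. \tag{2}
$$
Represent demand $i$ by the point $(x,\tau)=(\sigma X_i/c,\ \sigma t_i)$. These points form a Poisson process of intensity $2$ in the strip $0\le x\le\rho/2$. We write $\Pi_B$ for the points with $0\le\tau\le B$, so that $\mathbb E|\Pi_B|=\rho B$. We order the points by
$$
(x,\tau)\preceq(x',\tau')\iff|x'-x|\le\tau'-\tau. \tag{3}
$$

## III. Preliminary Combinatorial Results

This section reviews chains in partial orders, the tableau of a matching, and the enumeration of matchings.

### A. Chains and Antichains

In a finite partially ordered set $S$, a *chain* is a set of pairwise comparable elements, and an *antichain* is a set of pairwise incomparable elements. The *width* of $S$ is the size of its largest antichain. Let $g_k(S)$ be the largest size of a union of $k$ chains.

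**Theorem III.1 (Unions of chains, [17], [18]).** *The number $g_k(S)$ is the largest size of a subset of width at most $k$. Moreover, $S$ has a partition into antichains $A$ with $g_k(S)=\sum_A\min\{|A|,k\}$.*

An optimal union can be computed in polynomial time by minimum-cost flow [19].

### B. Matchings and Tableaux

A *tableau* is a Young diagram filled with distinct reals that increase along rows and down columns. To *insert* a number into a row, append it if it exceeds every entry. Otherwise it replaces the smallest larger entry, which is then inserted into the next row. Insertion into a tableau starts at the first row. The *insertion tableau* of a word is obtained by inserting its letters in order.

We use two elementary properties. First, the entries smaller than $z$ form the insertion tableau of the subword of letters smaller than $z$. Second, a row together with the entry just displaced from it determines the previous row and the inserted number.

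An *arc* is a pair of reals $(a,b)$ with $a<b$. A *matching* is a finite set of arcs whose endpoints are all distinct. We order arcs coordinatewise, so an antichain is a family of nested arcs. The *word* of a matching $M$ lists the partner of each endpoint, with the endpoints taken in increasing order. Let $\operatorname{Tab}(M)$ be its insertion tableau.

**Theorem III.2 (Robinson–Schensted correspondence).**

*(i) [20] The number of rows of an insertion tableau is the length of a longest decreasing subsequence of the word. The number of entries in its first $j$ rows is the largest size of a union of $j$ increasing subsequences.*

*(ii) [21] The map $\operatorname{Tab}$ is a bijection from the matchings with a given endpoint set to the tableaux with those entries whose columns all have even length.*

*(iii) [22] Suppose $b$ is the largest endpoint of the matching $M\cup\{(a,b)\}$. Its tableau is obtained by inserting $a$ into $\operatorname{Tab}(M)$ and then appending $b$ to the row just below the new box.*

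The following consequence is standard, and we include a proof.

**Lemma III.3 (Doubling).** *The first $2k$ rows of $\operatorname{Tab}(M)$ have $2g_k(M)$ entries. In particular, $M$ has width at most $k$ if and only if $\operatorname{Tab}(M)$ has at most $2k$ rows.*

*Proof.* The graph of the word consists of the points $(a,b)\in M$ and their mirror images $(b,a)$. Any $k$ chains, together with their mirror images, give $2k$ increasing subsequences. This proves the lower bound.

An antichain $A$ and its mirror image form one decreasing subsequence. A union of $2k$ increasing subsequences meets it in at most $2\min\{|A|,k\}$ points. Summing over the partition in Theorem III.1 proves the upper bound. ∎

**Lemma III.4 (Exchange).** *Suppose $\operatorname{Tab}(M)$ and $\operatorname{Tab}(M')$ have the same first $2k$ rows. Let $N$ be a matching that shares no endpoint with $M$ or $M'$, and whose right endpoints exceed all endpoints of both. Then $g_k(M\cup N)=g_k(M'\cup N)$.*

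*Proof.* Add the arcs of $N$ in order of their right endpoints. By Theorem III.2(iii), the first $2k$ rows after each addition depend only on the added arc and on the first $2k$ rows before it. Now apply Lemma III.3. ∎

### C. Matchings of Bounded Width

Let $m_k(n)$ be the number of matchings with endpoint set $\{1,\dots,2n\}$ and width at most $k$. Let $G$ be the GOE Tracy–Widom distribution function, which is smooth and positive.

**Theorem III.5 (Enumeration and limit law, [23], [24]; see also [25, Sec. 1]).** *The determinant in (1) satisfies*
$$
Z_k(\rho)=\sum_{n\ge0}m_k(n)\frac{\rho^{2n}}{(2n)!}.
$$
*If $\rho\to\infty$ and $2(k-\rho)/\rho^{1/3}\to u$, then $e^{-\rho^2/2}Z_k(\rho)\to G(u)$.*

The $(i,j)$ entry in (1) equals $\frac2\pi\int_0^\pi\sin(i\theta)\sin(j\theta)e^{2\rho\cos\theta}d\theta$. Andréief's identity and the substitution $y=1-\cos\theta$ therefore give, with a constant $a_k>0$,
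$$
Z_k(\rho)=a_k\,e^{2k\rho}\int_{[0,2]^k}\prod_{i<j}(y_i-y_j)^2\prod_i e^{-2\rho y_i}\sqrt{y_i(2-y_i)}\;dy. \tag{4}
$$

## IV. The Loss Formula

We now show that $\mathbb E[g_k(\Pi_B)]$ grows at rate $R_k(\rho)$. We construct a loss system that computes $g_k$, find its stationary law, and then study the resulting formula.

### A. An Equivalent Loss System

Extend the Poisson process to all $\tau\in\mathbb R$, and map each point $(x,\tau)$ to the arc
$$
(a,b)=(\tau+x,\ \tau-x+\rho).
$$
This map turns (3) into the coordinatewise order. The arcs form a Poisson process of unit intensity on $\{0<b-a<\rho\}$. We say that the arc $(a,b)$ *arrives* at time $b$. Coincidences among endpoints or event times have probability zero and are ignored.

**Definition IV.1 (Loss system).** The state at time $s\ge0$ is a matching $M_s$ of width at most $k$, with endpoints in $(s-\rho,s]$. The current state $M$ changes at three kinds of event.

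* *Admission.* An arc $(a,s)$ arrives and $M\cup\{(a,s)\}$ has width at most $k$. The arc is added to the state.
* *Collision.* An arc $(a,s)$ arrives and $M\cup\{(a,s)\}$ has width $k+1$. Inserting $a$ into $\operatorname{Tab}(M)$ then displaces an entry $z$ from row $2k$. The new state is the matching $M'$ whose tableau consists of the first $2k$ rows after this insertion. The system outputs the arc $(s-\rho,z)$.
* *Departure.* The point $s-\rho$ reaches the left endpoint of an arc of $M$. The system removes this arc and outputs it.

To see that a collision is well defined, note that the columns of $\operatorname{Tab}(M)$ are even, so the new box lies in an odd row. By Theorem III.2(iii) and Lemma III.3, that row is row $2k+1$. The first $2k$ rows thus keep their shape. By Theorem III.2(ii) they define a unique matching $M'$, which has width at most $k$ and satisfies $|M'|=|M|$.

The arcs of $M'$ need not correspond to actual demands. Nevertheless, the system counts optimal captures exactly.

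**Lemma IV.2 (Admissions count captures).** *Let $N_{r,s}$ be the set of arcs arriving in $(r,s]$, and let $A_s$ be the number of admissions in $(0,s]$. Then*
$$
g_k(M_0\cup N_{0,s})=|M_0|+A_s.
$$

*Proof.* Let $D_r$ be the number of departures in $(0,r]$. We claim that $D_r+g_k(M_r\cup N_{r,s})$ is constant for $r\in[0,s]$.

An admission leaves the set $M_r\cup N_{r,s}$ unchanged. A collision at time $r$ replaces $M\cup\{(a,r)\}$ by $M'$, which leaves $g_k$ unchanged by Lemma III.4.

Suppose an arc $e$ departs from the state $M$ at time $r$. Every arc of $N_{r,s}$ has left endpoint above $r-\rho$ and right endpoint above $r$, so it is comparable to $e$. Any antichain containing $e$ therefore lies in $M$ and has at most $k$ elements. Hence $e$ can be added to any subset of $M\cup N_{r,s}$ of width at most $k$, and the width remains at most $k$. By Theorem III.1, removing $e$ lowers $g_k$ by exactly one. This proves the claim.

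At $r=s$ the constant equals $D_s+|M_s|$. This is $|M_0|+A_s$, because collisions preserve the size of the state. ∎

### B. The Stationary Distribution

The next lemma allows the system to be run backward.

**Lemma IV.3 (Recognizing a collision).** *After a collision at time $s$, the matching $M'\cup\{(s-\rho,z)\}$ has width $k+1$.*

*Proof.* The entry $z$ was displaced from row $2k$ by a smaller number. The entries of $\operatorname{Tab}(M')$ smaller than $z$ therefore occupy $2k$ rows. By Theorem III.2(i), the word of $M'$ has a decreasing subsequence of $2k$ letters, all smaller than $z$.

Among these letters, the right endpoints belong to nested arcs, and so do the left endpoints. Each group has at most $k$ members, and hence exactly $k$. Thus $M'$ has $k$ nested arcs with right endpoints below $z$. The arc $(s-\rho,z)$ encloses all of them. ∎

Let $\mu$ be the measure on matchings given by Lebesgue measure on the increasing list of endpoints and counting measure on the pairing. The matchings whose arcs lie in a planar region of area $\alpha$ have total mass $e^\alpha$. On these matchings, normalized $\mu$ is the law of a Poisson process of unit intensity.

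Let $\Omega_s$ be the state space at time $s$. By Theorem III.5, $\mu(\Omega_s)=Z_k(\rho)$. Let $\pi_s$ be the normalized restriction of $\mu$ to $\Omega_s$.

**Theorem IV.4 (Truncated Poisson law).** *If $M_0$ has law $\pi_0$ and is independent of the arrivals, then $M_s$ has law $\pi_s$ for every $s>0$.*

*Proof.* Let $O$ be the set of arcs output during $(0,s]$, and consider the map
$$
\Phi:(M_0,N_{0,s})\mapsto(M_s,O).
$$
Input arcs lie in $\{0<b\le s,\ 0<b-a<\rho\}$. Output arcs lie in $\{-\rho<a\le s-\rho,\ 0<b-a<\rho\}$. Both regions have area $\rho s$. Under $\mu\otimes\mu$, the domain and codomain of $\Phi$ therefore have the same finite mass $Z_k(\rho)e^{\rho s}$.

First, $\Phi$ preserves measure piecewise. The endpoints of $(M_s,O)$ are those of $(M_0,N_{0,s})$, except that each collision time $r$ is replaced by $r-\rho$. The sequence of events and the final pairing depend only on the initial pairing and on the relative order of $0$, $s$, the endpoints, and their translates by $\rho$. Up to a null set, the domain thus splits into countably many pieces. On each piece, $\Phi$ is a permutation of coordinates followed by a translation.

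Second, $\Phi$ is injective. Given $(M_s,O)$, let $(r-\rho,z)$ be the output with the largest left endpoint, and take $r=0$ if there is no output. Only admissions occurred after time $r$. The admitted arcs are the arcs of $M_s$ with right endpoint above $r$, and removing them recovers $M_r$. If $r>0$, there are two cases.

* If $M_r\cup\{(r-\rho,z)\}$ has width at most $k$, the event at time $r$ was a departure, by Lemma IV.3. This union is the preceding state.
* Otherwise the event was a collision. Reversing the insertion, starting with $z$ and row $2k$ of $\operatorname{Tab}(M_r)$, recovers the preceding tableau and the number $a$. These determine the preceding state and the arrival $(a,r)$.

Repeating this step recovers $(M_0,N_{0,s})$.

Thus $\Phi$ preserves measure onto its image. Since the total masses agree, the image has full measure. So $(M_s,O)$ has the normalized law $\mu\otimes\mu$, whose first marginal is $\pi_s$. ∎

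**Theorem IV.5 (Growth rate of $k$ chains in a strip).** *For every $k\ge1$ and $\rho>0$ there is a constant $K$ such that, for all $B>0$,*
$$
B\,R_k(\rho)\le\mathbb E[g_k(\Pi_B)]\le B\,R_k(\rho)+K.
$$

*Proof.* Start the system from $\pi_0$. Arrivals are independent of the past, so Theorem IV.4 gives $\mathbb E[A_s]=sH(\rho)/Z_k(\rho)$, where
$$
H(b)=\int_0^b\mu\big\{M\text{ with endpoints in }(0,b):\ M\cup\{(a,b)\}\text{ has width}\le k\big\}\,da.
$$
By scaling, $H$ is a convergent power series in $b$. Classifying nonempty matchings by the arc with the largest endpoint gives $Z_k(\rho)=1+\int_0^\rho H(b)\,db$. Hence $H=Z_k'$, and $\mathbb E[A_s]=sR_k(\rho)$.

The sets $\Pi_B$ and $N_{0,B}$ differ only in points with $\tau\in[-\rho,0]\cup[B-\rho,B]$. The expected number of such points is $2\rho^2$, and $\mathbb E|M_0|$ is finite. By Lemma IV.2, the difference $\mathbb E[g_k(\Pi_B)]-BR_k(\rho)$ is bounded in $B$.

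Finally, cutting $\Pi_{nB}$ into $n$ blocks gives $\mathbb E[g_k(\Pi_{nB})]\le n\,\mathbb E[g_k(\Pi_B)]$. Dividing by $n$ and letting $n\to\infty$ proves the lower bound. ∎

Erlang's acceptance probability for $k$ servers at offered load $\theta$ is $\frac{d}{d\theta}\log\sum_{n\le k}\theta^n/n!$. In the same way, $F_k=\frac d{d\theta}\log Z_k$ with $\theta=\rho^2/2$. The constraint on the number of customers has become a constraint on the width.

### C. Dependence on the Fleet Size

Put $R_0=0$. Define $\varphi(\kappa)=2\kappa-\kappa^2$ for $\kappa\le1$, and $\varphi(\kappa)=1$ for $\kappa>1$.

**Lemma IV.6 (Monotonicity and bounds).** *The rate $R_k(\rho)$ is nondecreasing in $k$ and in $\rho$. For $k\ge1$, the fraction $F_k(\rho)$ is strictly decreasing in $\rho$. Moreover,*
$$
2k-\frac{k^2+k/2}{\rho}\ \le\ R_k(\rho)\ \le\ \rho\,\varphi(k/\rho). \tag{5}
$$

*Proof.* Theorem IV.5 gives the monotonicity of $R_k$ and the bound $R_k(\rho)\le\rho$.

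Substitute $y_i=w_i/\rho$ in (4). This expresses $Z_k(\rho)e^{-2k\rho}\rho^{k^2+k/2}$ as an integral over $[0,\infty)^k$ in which $\rho$ appears only through the factors $\sqrt{(2-w_i/\rho)_+}$. The expression is therefore nondecreasing in $\rho$. Taking its logarithmic derivative gives the lower bound.

For the upper bound, let $\kappa=k/\rho<1$ and consider the rectangle $[0,\rho/2]\times[0,u/2]$. Exchanging the two axes turns antichains into chains, so Theorem IV.5 also applies to unions of antichains. A union of $k$ chains and a union of $j$ antichains share at most $kj$ points. Hence
$$
\tfrac u2R_k(\rho)+\tfrac\rho2R_j(u)\le\tfrac{\rho u}2+kj.
$$
Take $j=\lfloor(1-\kappa)u\rfloor$ and let $u\to\infty$. The lower bound gives $\liminf R_j(u)/u\ge1-\kappa^2$. Thus $R_k(\rho)\le\rho\kappa^2+2k(1-\kappa)=\rho\varphi(\kappa)$.

Finally, keep each demand independently with probability $p$. This changes the load to $\rho\sqrt p$ and retains, on average, a fraction $p$ of an optimal union of chains. So $F_k(\rho\sqrt p)\ge F_k(\rho)$. The function $F_k$ is analytic and positive, and it tends to zero by (5). It is therefore strictly decreasing. ∎

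**Theorem IV.7 (Fleet-size law).** *For all $k\ge1$ and $\rho\ge2$,*
$$
(1-1/\rho)\,\varphi(k/\rho)\le F_k(\rho)\le\varphi(k/\rho).
$$
*If $u\in\mathbb R$ is fixed and $\rho^2=k^2-uk^{4/3}$, then*
$$
\lim_{k\to\infty}k^{4/3}\big(1-F_k(\rho)\big)=\frac{2G'(u)}{G(u)}.
$$

*Proof.* For $k\le\rho$, use (5) and $\varphi(\kappa)\ge\kappa$ to get $F_k(\rho)\ge(1-\frac1{2\rho})\varphi(k/\rho)$. For $k>\rho$, apply this bound to $\lfloor\rho\rfloor$ and note that $\varphi(\lfloor\rho\rfloor/\rho)\ge1-\rho^{-2}$.

For the second statement, let $f_k(u)=\log\big(e^{-\rho^2/2}Z_k(\rho)\big)$. Then $f_k'(u)=\frac12k^{4/3}(1-F_k(\rho))$, so $f_k$ is concave by Lemma IV.6. Theorem III.5 gives $f_k\to\log G$ pointwise. Pointwise convergence of concave functions to a differentiable limit implies convergence of their derivatives. ∎

## V. Vehicles Confined to the Deadline

In this section $c=1$ and $v>0$ is arbitrary. To a vehicle at $(X,L)$ at time $t$ we assign the coordinates $(x,\tau)=(\sigma X,\ \sigma(t-L/v))$. The vehicle meets a demand exactly when their coordinates agree. Its speed constraint is $|\Delta x|\le\Delta\tau$, and it has seen all demands with coordinate up to $\tau+h$.

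### A. Capture Fraction Upper Bound

**Theorem V.1 (Upper bound on the deadline).** *Every deadline policy $P$, causal or not, satisfies $\mathbb F_{\rm cap}(P)\le F_k(\sqrt{2\lambda W})$.*

*Proof.* The demands captured by one vehicle form a chain, so $n_{\rm capt}(t)\le g_k(\Pi_{\sigma t})$. Apply Theorem IV.5 and divide by $\lambda t=\rho\sigma t$. ∎

### B. The Lane Policy

We divide the strip into lanes, so that vehicles can reposition quickly. Given $\rho_0>0$, use $n=\max\{1,\lfloor\rho/\rho_0\rfloor\}$ equal lanes. Each lane has load $\rho'=\rho/n$ and width $\rho'/2\le\rho_0$.

If $n=1$, use all $k$ vehicles. Otherwise, distribute $k_*=\min\{k,\lfloor\rho\rfloor\}$ vehicles among the lanes as evenly as possible. Let $k_i$ be the number in lane $i$.

**Lemma V.2 (Cost of lanes).** $\ \sum_iR_{k_i}(\rho')\ge(1-2/\rho_0)\,R_k(\rho)$.

*Proof.* We may assume $n\ge2$ and $\rho_0>2$, so that $\rho'\ge\rho_0$. We have $\sum_ik_i^2\le k_*(k_*/n+1)$. By (5),
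$$
\sum_iR_{k_i}(\rho')\ge\rho\varphi(k_*/\rho)-\frac{3k_*}{2\rho'}\ge\Big(1-\frac3{2\rho_0}\Big)\rho\varphi(k_*/\rho).
$$
Also $\rho\varphi(k_*/\rho)\ge(1-\rho^{-2})R_k(\rho)$, and $\rho^{-2}\le1/(2\rho_0)$. ∎

Next, divide the $\tau$-axis into *cycles* of length $T>\rho'/2$. The last $B=T-\rho'/2$ units of a cycle form its *block*. The *route* of a chain in a block is the polygonal line through its points, extended with constant $x$ to both ends of the block. The route of an empty chain has constant $x$.

> **The Lane policy** (in each cycle and each lane $i$)
>
> 1. Compute a largest union of $k_i$ disjoint chains among the lane's demands in the block.
> 2. Assign one chain to each vehicle in the lane.
> 3. Move each vehicle to the start of its route during the first $\rho'/2$ units of the cycle.
> 4. Follow the routes to the end of the cycle.

The policy is causal if $T\le h$.

**Theorem V.3 (Optimal capture fraction on the deadline).** *For all $k,\lambda,W,L$ and $v$, the supremum of $\mathbb F_{\rm cap}$ over non-causal deadline policies equals $F_k(\sqrt{2\lambda W})$. Moreover, some causal deadline policy $P$ satisfies*
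$$
\mathbb F_{\rm cap}(P)\ge\Big(1-\min\Big\{\frac{vW}L,\ \frac3{\sqrt h}\Big\}\Big)F_k(\sqrt{2\lambda W}).
$$

*Proof.* On average $\rho T$ demands arrive per cycle. By Theorem IV.5, the Lane policy has capture fraction at least
$$
\frac BT\cdot\frac1\rho\sum_iR_{k_i}(\rho'). \tag{6}
$$
With one lane this equals $(1-\rho/(2T))F_k(\rho)$. Letting $T\to\infty$ and using Theorem V.1 proves the first claim. Taking $T=h$ gives the factor $1-\rho/(2h)=1-vW/L$.

Now take $\rho_0=\sqrt h$ and $T=h$. By Lemma V.2, the factor is at least $(1-h^{-1/2})(1-2h^{-1/2})\ge1-3h^{-1/2}$. In both cases there is nothing to prove when the stated factor is not positive. ∎

## VI. Vehicles Free to Leave the Deadline

In this section $v>1$ and $c=(1-v^{-2})^{-1/2}$, so that
$$
\rho=\sqrt{2\lambda W}\,(1-v^{-2})^{1/4}.
$$
A vehicle can extend its lateral reach by retreating toward the deadline, but it must later regain the ground. We first compute the extended reach. We then give conditions under which the ground can be regained along optimal routes.

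### A. Reachable Demands and an Upper Bound

To a vehicle at $(X,Y)$ at time $t$ we assign the coordinates
$$
x=\sigma X/c,\qquad\tau=\sigma(t-Y/v),\qquad y=\sigma(Y-L/2)/v\in[-h/2,h/2].
$$
As before, the vehicle meets a demand exactly when their $(x,\tau)$ coordinates agree. It has seen all demands with coordinate up to $\tau+y+h/2$.

For a step with $|\Delta x|\le\Delta\tau$, define its *slack* to be $\ell=\sqrt{\Delta\tau^2-\Delta x^2}$.

**Lemma VI.1 (Feasible displacements).** *A displacement can be made at speed at most one if and only if $|\Delta x|\le\Delta\tau$ and*
$$
\frac{\Delta\tau-v\ell}{v^2-1}\le\Delta y\le\frac{\Delta\tau+v\ell}{v^2-1}. \tag{7}
$$

*Proof.* The elapsed time is $(\Delta\tau+\Delta y)/\sigma$. A displacement is feasible exactly when this time is nonnegative and $c^2\Delta x^2+v^2\Delta y^2\le(\Delta\tau+\Delta y)^2$. Multiplying by $v^2-1$ and completing the square turns the inequality into
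$$
\big((v^2-1)\Delta y-\Delta\tau\big)^2\le v^2(\Delta\tau^2-\Delta x^2).
$$
The inequality also implies $|\Delta y|\le|\Delta\tau+\Delta y|/v$. So, when it holds, $\Delta\tau$ has the same sign as the elapsed time. ∎

**Theorem VI.2 (Upper bound for all policies).** *If $v>1$, then every policy $P$, causal or not, satisfies*
$$
\mathbb F_{\rm cap}(P)\le F_k\big(\sqrt{2\lambda W}\,(1-v^{-2})^{1/4}\big).
$$

*Proof.* By Lemma VI.1, the demands captured by one vehicle form a chain. The proof of Theorem V.1 now applies. ∎

### B. Slack Along Optimal Routes

By (7), a vehicle can follow a route without net loss of ground if the total slack is at least $1/v$ times the duration. Let $\ell(C)$ be the total slack of the route of a chain $C\subset\Pi_B$. The next lemma gives a lower bound on the slack that is uniform in the fleet size and the load.

**Lemma VI.3 (Slack of optimal routes).** *For all $k\ge1$ and $\rho,B>0$, one can choose disjoint chains $C_1,\dots,C_k\subset\Pi_B$ of total size $g_k(\Pi_B)$ so that $\bar\ell:=\frac1k\mathbb E\sum_j\ell(C_j)$ satisfies*
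$$
\bar\ell\ge B\Big(1-\frac{\min\{\rho^2/4,\ 1.4\rho+1\}}k\Big) \tag{8}
$$
*and*
$$
\bar\ell\ge0.101\,B-0.1\log(1+200\rho B). \tag{9}
$$

*Proof.* *Step 1: choice of the chains.* Take a largest subset $S\subset\Pi_B$ of width at most $k$. Say that $p$ is *left of* $q$ if $x_q-x_p>|\tau_q-\tau_p|$. This relation is transitive, and two points are incomparable exactly when one is left of the other.

Define the *depth* of $p\in S$ as the largest size of an antichain of $S$ whose rightmost point is $p$. Incomparable points have different depths. So the points of depth $j$ form a chain $C_j$, and $C_1,\dots,C_k$ partition $S$.

*Step 2: few points are deep.* The expected number of antichains of size $j+1$ in $\Pi_B$ is at most
$$
2^{j+1}B\int_{0<x_0<\dots<x_j<\rho/2}\ \prod_{i=1}^j2(x_i-x_{i-1})\,dx=B\,\varepsilon_j(\rho),\qquad\varepsilon_j(\rho):=\frac{\rho^{2j+1}}{(2j+1)!}.
$$
This bounds the expected number of points of depth greater than $j$. Deleting one point from each such antichain also shows that $R_j(\rho)\ge\rho-\varepsilon_j(\rho)$.

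For $n\ge2$, Stirling's bound gives
$$
d_n:=\frac{(n/2.8)^n}{n!}\le\frac{(e/2.8)^n}{\sqrt{2\pi n}}.
$$
Hence $d_n\le0.27$. Maximizing $\sqrt n\,(e/2.8)^n$ over $n$ also gives $nd_n\le\big(4\pi e\log(2.8/e)\big)^{-1/2}<1$.

It follows that, for $1\le j\le1.4\rho$,
$$
R_j(\rho)\ge R_j(j/1.4)\ge\frac j{1.4}\Big(1-\frac{d_{2j}}{2j+1}\Big)\ge0.65\,j. \tag{10}
$$

Let $m=\min\{k,\lfloor1.4\rho\rfloor\}$, and let $U$ be the number of points in the chains $C_j$ with $j>m$. If $m=k$, then $U=0$. Otherwise $n=2m+2$ exceeds $2.8\rho$, so $\varepsilon_m(\rho)\le2.8d_n$ and $\rho\varepsilon_m(\rho)\le nd_n$. In either case,
$$
\mathbb E[U]\le0.76\,B,\qquad\rho\,\mathbb E[U]\le B. \tag{11}
$$

*Step 3: short chains have large slack.* Each step has $\ell\ge\Delta\tau-|\Delta x|$. Therefore
$$
B-\ell(C)\le\sum|\Delta x|\le2\sum_{p\in C}|x_p-\rho/4|\le\frac\rho2|C|. \tag{12}
$$
The expectation of $2\sum_{p\in\Pi_B}|x_p-\rho/4|$ is $\rho^2B/4$, so $k(B-\bar\ell)\le\rho^2B/4$. Alternatively, bound $B-\ell(C_j)$ by $B$ for $j\le m$, and use (11) and (12) for $j>m$. This gives $k(B-\bar\ell)\le(m+\frac12)B$. The two bounds prove (8).

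*Step 4: long chains have large slack.* Define
$$
\Sigma=1+\sum_{C\ne\emptyset}\exp\Big(1.95|C|-\sum\big(\Delta\tau/4+10\ell\big)\Big).
$$
The outer sum runs over all chains of $\Pi_B$, and the inner sum over the steps between consecutive points of $C$. By the Mecke formula for Poisson processes, the chains of size $n$ contribute at most $\rho B\,e^{1.95n}J^{n-1}$ to $\mathbb E[\Sigma]$, where
$$
J=2\iint_{|x|\le\tau}e^{-\tau/4-10\sqrt{\tau^2-x^2}}\,dx\,d\tau=\int_{\mathbb R}\frac{2\,d\eta}{(10+\frac14\cosh\eta)^2}.
$$
Here we substituted $(x,\tau)=(\ell\sinh\eta,\ell\cosh\eta)$. Since $\cosh\eta\ge e^{|\eta|}/2$,
$$
J\le0.04\Big(\log81-\frac{80}{81}\Big)<0.1363.
$$
As $e^{1.95}<7.03$, we have $e^{1.95}J<0.96$. Summing over $n$ gives $\mathbb E[\Sigma]\le1+200\rho B$.

Each term of $\Sigma$ is at most $\Sigma$, so every chain satisfies
$$
\ell(C)\ge0.195|C|-0.025B-0.1\log\Sigma. \tag{13}
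$$

*Step 5: combining the bounds.* By Theorem IV.5 and (10), $\mathbb E|S|\ge BR_m(\rho)\ge0.65\,mB$. Apply (13) to the first $m$ chains and (12) to the others. With Jensen's inequality, this gives
$$
k\bar\ell\ge0.10175\,mB+(k-m)B-(0.195+\rho/2)\,\mathbb E[U]-0.1\,k\log(1+200\rho B).
$$
The term containing $U$ vanishes if $k=m$. Otherwise, by (11), its size is at most $0.65B\le0.65(k-m)B$. This proves (9). ∎

### C. The Advancing Lane Policy

Lemma VI.3 controls only the average slack over the fleet. We therefore assign the chains at random, and let a vehicle skip a cycle if it has drifted too close to the deadline.

Use the lanes and cycles of Section V. Put $\beta=T/(v-1)$ and $\beta'=T/(v+1)$, and assume
$$
T\le h/2,\qquad\beta\le h/4. \tag{14}
$$

> **The Advancing Lane policy** (vehicles first move to $y=0$; then, in each cycle and lane)
>
> 1. Compute the chains of Lemma VI.3 for the block, and assign them to the lane's vehicles by an independent uniform permutation.
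> 2. A vehicle that starts the cycle with $y>h/4$ skips its chain. It keeps $x$ constant and lowers $y$ by $\beta'$.
> 3. Every other vehicle moves to the route of its chain $C$ and follows it. It ends the cycle with $y$ replaced by $\max\{y+\xi,0\}$, where $\xi=(T-v\ell(C))/(v^2-1)$.

These motions are feasible. Step 2 is the lower extreme of (7) with $\ell=\Delta\tau$. For step 3, summing (7) shows that every net change in $[\xi,\,T/(v^2-1)]$ can be achieved, and this interval contains $\max\{\xi,-y\}$.

By (7), $y$ changes by at most $\beta$ within a cycle. By induction, every cycle starts with $0\le y\le h/4+\beta$, and $y$ always stays in $[-\beta,h/4+\beta]$. By (14), the vehicles therefore remain in $\mathcal E$. Since $y\ge0$ at the start of a cycle and $T\le h/2$, all demands of the cycle have arrived by then. So the policy is causal.

**Theorem VI.4 (Optimal capture fraction for unrestricted vehicles).** *Let $v>1$, let $\rho=\sqrt{2\lambda W}(1-v^{-2})^{1/4}$, and let $h=\lambda L/(v\rho)$. Let $\mathbb F^*$ be the supremum of $\mathbb F_{\rm cap}$ over causal policies.*

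*(i) There is an absolute constant $C_0$ such that, if $v\ge10$, then for all $k,\lambda,W$ and $L$,*
$$
(1-C_0h^{-1/3})\,F_k(\rho)\le\mathbb F^*\le F_k(\rho).
$$

*(ii) If $k(1-1/v)>\min\{\rho^2/4,\ 1.4\rho+1\}$, then $\mathbb F^*\to F_k(\rho)$ as $L\to\infty$ with the other parameters fixed.*

*Proof.* The upper bound is Theorem VI.2. For the lower bound, suppose that (14) holds and that $\bar\ell\ge T/v$ in every lane that has a vehicle.

Fix a vehicle, and let $y_j$ be its $y$-coordinate at the start of cycle $j$. The chain assigned to it in that cycle is independent of $y_j$. The corresponding $\xi$ satisfies $\mathbb E[\xi]\le0$ and $|\xi|\le\beta$.

If $y_j\le h/4$, then $y_{j+1}^2\le(y_j+\xi)^2$, and so $\mathbb E[y_{j+1}^2-y_j^2\mid y_j]\le\beta^2$. If $y_j>h/4$, then $y_{j+1}^2-y_j^2\le-\beta'h/4$. Summing over $j$ shows that the expected fraction of skipped cycles is at most
$$
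\delta:=\frac{4\beta^2}{\beta'h}=\frac{4(v+1)}{(v-1)^2}\cdot\frac Th.
$$
Skipping is independent of the assigned chain. As in (6), we obtain
$$
\mathbb F^*\ge(1-\delta)\,\frac BT\cdot\frac1\rho\sum_iR_{k_i}(\rho'). \tag{15}
$$

For (i), take $\rho_0=h^{1/3}$ and $T=h^{2/3}$. Then $B\ge(1-h^{-1/3})T$ and $\rho'B\le2h$. By (9), there is an absolute constant $h_0\ge64$ such that, for $h\ge h_0$, condition (14) holds and $\bar\ell\ge T/10\ge T/v$. Also $\delta\le h^{-1/3}$. Lemma V.2 and (15) give $\mathbb F^*\ge(1-4h^{-1/3})F_k(\rho)$. The choice $C_0=h_0^{1/3}$ also covers $h<h_0$, where the bound is trivial.

For (ii), take one lane and $T=\sqrt h$. As $L\to\infty$, we have $B/T\to1$ and $\delta\to0$, and (14) eventually holds. By (8) and the hypothesis, $\bar\ell\ge T/v$ eventually holds as well. Now apply (15). ∎

**Remark VI.5 (Leaving the deadline helps).** The function $F_k$ is strictly decreasing. Under either hypothesis of Theorem VI.4, and for $L$ large, some causal policy therefore beats every deadline policy, even a non-causal one. By part (ii), this occurs with $k=1$ for every $v>1$ when $\lambda W$ is small. The optimality of intercept motion stated in [1, Lemma IV.3] thus holds only among deadline policies. The reachability condition used there omits diagonal retreat.

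**Remark VI.6 (Other speeds).** For every $v>1$, Theorems V.3 and VI.2 place all limit points of $\mathbb F^*$, as $L\to\infty$, between $F_k(\sqrt{2\lambda W})$ and $F_k(\rho)$. Since $R_k$ is nondecreasing, these two values differ by a factor of at most $(1-v^{-2})^{-1/4}$. This factor is below $1.075$ for $v\ge2$ and below $1.011$ for $v\ge5$.

## VII. Examples

For one vehicle, $Z_1(\rho)=I_1(2\rho)/\rho$, and so
$$
F_1(\rho)=\frac{2\,I_2(2\rho)}{\rho\,I_1(2\rho)}.
$$
With $\rho=\sqrt{2\lambda W}$, this is the non-causal benchmark used in [1]. It is about $0.658$ for $\lambda W=2$ and $0.185$ for $\lambda W=50$. The explicit lower bound of [1] gives $0.537$ and $0.113$. As $\lambda W\to\infty$, the ratio of the exact value to that bound tends to $\sqrt\pi$.

For large fleets, suppose that the vehicles stay on the deadline or that $v\ge10$, and use the corresponding load $\rho$. Fix $W$, $L$ and $v$, and let $\lambda\to\infty$. By Theorems IV.7, V.3 and VI.4, the smallest fleet that can causally capture a given fraction $f\in(0,1)$ has size
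$$
k\sim\big(1-\sqrt{1-f}\big)\,\rho.
$$
Thus about $\rho$ vehicles capture almost all demands, and half as many capture three quarters of them.

## VIII. Conclusions

We derived an exact loss formula for boundary guarding with any number of vehicles. It is the non-causal optimum for vehicles on the deadline, and causal policies approach it as the look-ahead grows. With a rescaled load, it bounds all policies when $v>1$. It is the limiting optimum for unrestricted vehicles when $v\ge10$, and also at lower speeds $v>1$ when the load is light or the fleet is large.

Several questions remain open. The threshold $10$ comes from the first-moment estimate in Lemma VI.3, and we have not determined the least speed at which the upper bound is attained. The optimal value for unrestricted vehicles with $v\le1$ is not addressed here. It would also be of interest to find the true rate of convergence in the look-ahead, and to treat demands with priorities.
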